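# Singular Hessians and Undecidability of the Limit of the Higher Order Orthogonal Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order orthogonal iteration for the best rank-$(p,q,r)$ approximation of a third order tensor is studied in exact arithmetic, close to a stationary point with singular Hessian. In rank $(1,1,1)$ the iteration is known to converge. It is shown that its limit cannot be computed: there is a single rational tensor for which deciding whether a rational starting point leads to a best rank-$(1,1,1)$ approximation is equivalent to the halting problem. The time that the iteration stagnates before it converges to a best approximation has no computable bound. For every fixed nonzero multilinear rank, the limit of the iteration started from the truncated higher order singular value decomposition is uncomputable on rational tensors of one fixed, very large size. In rank $(r,r,r)$ it is undecidable whether that limit is a best approximation. The proof uses a universality theorem for the objective function along the kernel of the Hessian.

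**Key words.** tensor, multilinear rank, higher order orthogonal iteration, higher order power method, singular Hessian, stationary point, undecidability

**AMS subject classifications.** 15A69, 65F99, 65K10, 03D35, 37N30

**1. Introduction.** A best rank-$(p,q,r)$ approximation of a tensor $\mathcal A\in\mathbb R^{l\times m\times n}$ in the Frobenius norm is obtained by solving

$$\max_{X,Y,Z}\Phi(X,Y,Z),\qquad \Phi(X,Y,Z)=\tfrac12\|\mathcal A\cdot(X,Y,Z)\|^2, \tag{1.1}$$

where $X,Y,Z$ have $p,q,r$ orthonormal columns. The standard algorithm [5] starts from the truncated higher order singular value decomposition (HOSVD) and maximizes $\Phi$ over $X$, $Y$, and $Z$ in turn. This is the *higher order orthogonal iteration* (HOOI). In rank $(1,1,1)$ it is also called the higher order power method, and up to scaling it is alternating least squares.

Eldén and Savas [6] derived optimality conditions for (1.1), and a perturbation theory for local maxima with nonsingular Hessian. In [6, section 5.2] they exhibit a tensor at which stationary points merge, compare it to a Jordan block of a nonsymmetric matrix, and leave open the geometry of the problem near singular Hessians. The question matters for algorithms, since these are the points where an iteration can stagnate, and where one would like to know whether it will move on.

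We show that there is no effective general answer. Near a singular Hessian, the iteration in exact arithmetic can carry out an arbitrary computation, and leave the stationary point precisely if the computation halts. The results are as follows.

- Every polynomial without terms of degree less than five occurs, to any prescribed order, as the logarithmic objective function reduced to the kernel of the Hessian in rank $(1,1,1)$ (Theorem 3.2).
- For one fixed rational tensor, it is undecidable whether the rank-$(1,1,1)$ iteration converges from a given rational point to a best approximation. No computable function bounds the length of the stagnation (Theorem 5.1 and Corollary 5.2).
- With the HOSVD start and the tensor as input, the limit is uncomputable in every fixed nonzero multilinear rank. Its optimality is undecidable in a family of ranks that includes all $(r,r,r)$ (Theorem 5.3).

The tensors are large and nongeneric, and we make no claim about typical data or floating point arithmetic.

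These results contrast with the known theory. A best approximation is NP-hard to find [10], but it is computable by quantifier elimination. In rank $(1,1,1)$ the iteration always converges [19], and it does so linearly for generic tensors [12]. Convergence in higher rank holds under a gap condition [20]. Sublinear convergence is analyzed in [7], and stagnation in the related canonical approximation problem in [15]. Hardness results for local optimization, such as [8, 11, 17], concern problems solvable in polynomial space.

Undecidability is known for piecewise linear maps [16], polynomial differential equations [9], potential wells [18], and steady Euler flows [4]. HOOI is much more constrained than these systems: it is an algebraic ascent method on a compact manifold, and in rank $(1,1,1)$ all its orbits converge. We borrow Branicky's two-register clock [3]. Using a potential to confine the motion to a submanifold that encodes a vector field is in the spirit of [18], and enforcing equations by squared penalties is standard; see, e.g., [8].

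Section 2 fixes the concepts. In section 3 we reduce the iteration to the kernel of the Hessian, and in section 4 we make it simulate a counter machine. The main theorems are in section 5, and section 6 concludes. Two estimates are proved in the appendices.

**2. Concepts and notation.** We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

**2.1. The iteration.** As in [6], $\mathcal A\cdot(X,Y,Z)$ is the tensor $\mathcal A$ multiplied by $X^T,Y^T,Z^T$ in the three modes, and $A^{(i)}$ is the mode-$i$ matricization. The multilinear rank is the triple of ranks of the $A^{(i)}$. The truncated HOSVD consists of the dominant eigenspaces, of dimensions $p,q,r$, of the *Gram matrices* $A^{(i)}A^{(i)T}$. One *sweep* of HOOI replaces $X$ by the dominant left singular subspace of the mode-1 matricization of $\mathcal A\cdot(I,Y,Z)$. It then updates $Y$ and $Z$ in the same way, always using the newest values.

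In rank $(1,1,1)$ a sweep is

$$x\leftarrow\frac{\mathcal A\cdot(I,y,z)}{|\mathcal A\cdot(I,y,z)|},\qquad y\leftarrow\frac{\mathcal A\cdot(x,I,z)}{|\mathcal A\cdot(x,I,z)|},\qquad z\leftarrow\frac{\mathcal A\cdot(x,y,I)}{|\mathcal A\cdot(x,y,I)|}. \tag{2.1}$$

The values $\sigma_k=\mathcal A\cdot(x_k,y_k,z_k)$ are nondecreasing. Best approximations correspond to the maximum $\|\mathcal A\|_\sigma$ of the trilinear form over unit vectors. A starting point is *rational* if it is given by normalizing rational vectors. For such a point each $\sigma_k^2$ is a computable rational number.

PROPOSITION 2.1 (Uschmajew [19]). *If $\mathcal A\cdot(I,y_0,z_0)\ne0$, then (2.1) is well defined and converges to a stationary point of the trilinear form on the product of the unit spheres.*

**2.2. Counter machines and semialgebraic sets.** A counter machine has finitely many states $0,1,2,\dots$ and finitely many counters with values in $\mathbb N$. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. A configuration is a vector $\alpha=(\alpha_0,\alpha_1,\dots)$, where $\alpha_0$ is the state. On input $w$ the machine starts at $\alpha^w=(1,w,0,\dots,0)$. State $0$ is the halting state, in which the configuration no longer changes. Every recursively enumerable set $\mathcal S\subset\mathbb N$ is the set of inputs on which some counter machine halts [14].

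We use two facts from real algebraic geometry [2]. First order statements about the real field are decidable. Also, a point in the closure of a semialgebraic set is the endpoint of an analytic arc that otherwise lies in the set (the curve selection lemma).

**3. The problem close to a singular Hessian.** In this section and the next the rank is $(1,1,1)$.

**3.1. Local coordinates.** Number the coordinates in each mode from $0$, and let $(e_0,e_0,e_0)$ be a stationary point with value $1$. Represent nearby unit vectors by $(1,u^1),(1,u^2),(1,u^3)$, and put $u=(u^1,u^2,u^3)$. On these representatives the trilinear form is

$$f(u)=1+u^TEu+T(u),$$

where $E$ is strictly block lower triangular and $T$ is trilinear in $u^1,u^2,u^3$. Conversely, every such $f$ defines a tensor. The logarithm of the value on the unit vectors is

$$\Psi(u)=\log f(u)-\tfrac12\sum_{i=1}^3\log(1+|u^i|^2).$$

Its Hessian at $0$ is $G=-I+E+E^T$, the matrix $G$ of [6, section 5.2]. Put $M=I-E$, so that $M+M^T=I-G$.

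Near $0$ a sweep is an analytic map $u\mapsto u+\Delta u$ that fixes $0$. Just after block $i$ is updated, the gradient of $\Psi$ in that block vanishes. Expanding these three conditions about $u$ gives

$$M\Delta u=\nabla\Psi(u)+O(|u|\,|\Delta u|). \tag{3.1}$$

**3.2. The reduced iteration.** Assume that $G$ is negative semidefinite, and that its kernel is the range of an injective linear map $\iota$ defined on $\mathbb R^N$. Set

$$M_0=\iota^TM\iota,\qquad \pi=M_0^{-1}\iota^TM .$$

The inverse exists because $M_0+M_0^T=\iota^T\iota$. We have $\pi\iota=I$, and $\|v\|_G=(-v^TGv)^{1/2}$ is a norm on $\ker\pi$.

By the implicit function theorem, for small $s$ the function $\Psi$ has a unique stationary point $u(s)=\iota s+O(|s|^2)$ near $0$ on the affine space $\{\pi u=s\}$. We call

$$g(s)=\Psi(u(s))$$

the *reduced function*. It is analytic, $g(s)=O(|s|^3)$, and $\nabla\Psi(u(s))=\pi^T\nabla g(s)$. The maps $u(s)$ and $\nabla g(s)$ are semialgebraic.

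LEMMA 3.1. *There is $\kappa>0$ with the following property. If $s=\pi u$ is sufficiently small and*

$$\|u-u(s)\|_G\le\kappa|\nabla g(s)|, \tag{3.2}$$

*then the next iterate also satisfies (3.2). Moreover $\Psi(u)=g(s)+O(|\nabla g(s)|^2)$, and $\Delta s=\pi\Delta u$ satisfies*

$$M_0\Delta s=\nabla g(s)+O(|s|\,|\nabla g(s)|). \tag{3.3}$$

*Proof.* Put $v=u-u(s)\in\ker\pi$. By (3.1),

$$M\Delta u=\pi^T\nabla g+Gv+O\big(|u|(|\nabla g|+|v|)\big).$$

Multiplication by $\iota^T$ gives $M_0\Delta s=\nabla g+O(|u|(|\nabla g|+|v|))$. Hence the new value of $v$ is

$$v+d+O(|\nabla g|+|u||v|),\qquad d=M^{-1}Gv\in\ker\pi .$$

From $M+M^T=I-G$ we get $\|v+d\|_G^2=\|v\|_G^2-|d|^2$. Thus $v\mapsto v+d$ is a strict contraction of $\ker\pi$. Meanwhile $\nabla g$ changes by only $O(|u||\Delta s|)$.

It follows that (3.2) is preserved if we first choose $\kappa$ large and then take $s$ small. Under (3.2) we have $|u|=O(|s|)$, which gives (3.3). Finally, $\Psi(u)=g(s)+O(|v|^2)$. $\square$

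The matrix $M_0$ need not be symmetric. Its skew part comes from the order in which the three modes are updated.

**3.3. Prescribing the reduced function.** We can prescribe both this skew part and the Taylor expansion of $g$.

THEOREM 3.2. *Let $J$ be a skew-symmetric $N\times N$ matrix with $\|J\|_2\le1$. Let $Q$ be a polynomial on $\mathbb R^N$ without terms of degree less than five, and let $d_0\ge5$. There is a tensor as in section 3.2 with*

$$M_0=\tfrac12(3I+J),\qquad g(s)=Q(s)+O(|s|^{d_0+1}).$$

*Its slice $\mathcal A\cdot(e_0,I,I)$ has largest singular value $1$, and this singular value is simple. The tensor is rational if $J$ and $Q$ are.*

*Proof.* Index the coordinates $u^i_{\mathbf a}$ of each block by the words $\mathbf a$ of length $1\le|\mathbf a|\le d_0$ in the letters $1,\dots,N$. Let $\bar u^i\in\mathbb R^N$ consist of the coordinates of length one. Read block indices modulo $3$, put $K=(I+J)/2$, and begin with

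$$f(u)=1+\sum_{i=1}^3(\bar u^i)^TK\bar u^{i+1}+\frac12\sum_{i=1}^3\sum_{|\mathbf a|<d_0}\sum_{j=1}^N u^i_{\mathbf aj}\,u^{i+1}_{\mathbf a}\,u^{i+2}_j . \tag{3.4}$$

On the longer words $G=-I$. On the words of length one $G$ is block circulant, with Fourier blocks $0$ and $-\frac32I\pm\frac{\sqrt{-3}}2J$. The last two are negative definite. Thus $G$ is negative semidefinite, and its kernel is parametrized by $\bar u^1=\bar u^2=\bar u^3=s$. We obtain

$$M_0=3I-(2K^T+K)=\tfrac12(3I+J).$$

The slice is $\operatorname{diag}(1,K,0)$, and $\|K\|_2\le1/\sqrt2$. None of this changes when trilinear terms are added.

We allow additional terms $t\,u^1_{\mathbf a}u^2_{\mathbf b}u^3_{\mathbf c}$ in which each word is shorter than the other two together. We claim that, whatever such terms are present,

$$u^i_{\mathbf a}(s)=2^{1-|\mathbf a|}s^{\mathbf a}+O(|s|^{|\mathbf a|+1}), \tag{3.5}$$

where $s^{\mathbf a}$ is the monomial given by the word. This is clear for $|\mathbf a|=1$. For $|\mathbf a|\ge2$ the coordinate direction lies in $\ker\pi$, so at $u(s)$ we have

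$$u^i_{\mathbf a}=(1+O(|s|^2))\,\partial f/\partial u^i_{\mathbf a}.$$

If $\mathbf a=\mathbf a'j$, the derivative equals $\frac12u^{i+1}_{\mathbf a'}u^{i+2}_j$ plus multiples of products of two coordinates of total length greater than $|\mathbf a|$. Induction on $k$ gives $u^i_{\mathbf a}(s)=O(|s|^{\min(|\mathbf a|,k)})$ for all words. Induction on $|\mathbf a|$ then gives (3.5).

For (3.4) itself, $g$ has no cubic term. The logarithms contribute $(-\frac98+\frac34)|s|^4$ to its quartic term. The words of length two contribute

$$3\sum_{j,k}\max_t\big(\tfrac12ts_js_k-\tfrac12t^2\big)=\tfrac38|s|^4 .$$

There are no other quartic contributions, so $g=O(|s|^5)$.

A monomial of degree $d\ge5$ can be written $s^{\mathbf a}s^{\mathbf b}s^{\mathbf c}$, with three nonempty words of length at most $\lceil d/3\rceil<d/2$. Add the corresponding term with coefficient $t$. Since $u(s)$ is stationary on its affine space, (3.5) gives

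$$\frac{\partial g}{\partial t}=\frac{u^1_{\mathbf a}u^2_{\mathbf b}u^3_{\mathbf c}}{f}\bigg|_{u(s)}=2^{3-d}s^{\mathbf a}s^{\mathbf b}s^{\mathbf c}+O(|s|^{d+1}),$$

uniformly for bounded $t$. So this coefficient of $g$ can be set freely, without changing any other coefficient of degree at most $d$. Do this for $d=5,\dots,d_0$ in turn. The reduced function of a rational tensor has rational Taylor coefficients, so rationality is preserved. $\square$

From now on we write $s=(a,b,c)$, where $a$ and $b$ have equal dimension, and we take

$$J(a,b,c)=(b,-a,0),\qquad h(s)=|s|^2-\tfrac23a^Tb .$$

The form $h$ is positive definite, and

$$-\tfrac34\nabla h(s)=-M_0s+(b,0,0). \tag{3.6}$$

For small $s$, equation (3.3) now implies

$$|\Delta s|\asymp|\nabla g(s)|,\qquad g(s+\Delta s)-g(s)\ge|\Delta s|^2, \tag{3.7}$$

where $\asymp$ means equality up to constant factors.

*Example* 3.3. Restrict the equation $M_0\dot s=-\frac34\nabla h$, in the Galerkin sense, to the subspace $b=Ba$, $c=0$, where $B$ is a small matrix. By (3.6),

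$$\dot a=-a+\tfrac23Ba+O(\|B\|^2|a|).$$

Thus $a$ tends to zero while its direction follows, to first order, an arbitrary linear system. The matrix $B$ may generate a rotation or be a Jordan block. In the next section we replace the subspace by the graph of a nonlinear map. Its slope tends to zero along the orbit, which makes the errors summable.

**4. Simulation of a counter machine.** Fix a counter machine that halts exactly on the inputs in $\mathcal S$.

**4.1. A differential equation that tolerates errors.** Let $\psi(t)=(\frac32-2t)_+-(\frac12-2t)_+$. It takes values in $[0,1]$, and equals $1$ for $t\le\frac14$ and $0$ for $t\ge\frac34$. Near a configuration, $\psi(\alpha_i)$ tests whether counter $i$ is zero, and $\psi(\alpha_0-j)-\psi(\alpha_0-j+1)$ tests whether the state is $j$.

Add to $(0,\alpha_1,\alpha_2,\dots)$ the products of these tests with the constant vectors prescribed by the instructions. This gives a map $P$ such that

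$$P(\alpha+\delta)=\operatorname{successor}(\alpha)+(0,\delta_1,\delta_2,\dots) \tag{4.1}$$

for every configuration $\alpha$ and all $\|\delta\|_\infty\le\frac14$. Consider the system

$$\begin{aligned}
\dot\omega&=2(\psi(\alpha_0)-\omega),\qquad \dot\varepsilon=-\varepsilon,\qquad \dot\theta_1=\theta_2,\qquad\dot\theta_2=-\theta_1,\\
\dot{\tilde\alpha}&=\varepsilon^{-1}(\theta_1-\tfrac12)_+\,(P(\alpha)-\tilde\alpha),\qquad
\dot\alpha=\varepsilon^{-1}(-\theta_1-\tfrac12)_+\,(\tilde\alpha-\alpha).
\end{aligned} \tag{4.2}$$

As in [3], the clock $\theta$ updates two registers alternately. The variable $\omega$ signals halting. Put

$$\zeta=(\theta,\alpha,\tilde\alpha),\qquad\eta=\varepsilon\zeta,\qquad \xi=(\omega,\varepsilon,\eta),$$

and write (4.2) as $\dot\xi=W(\xi)$ for $\varepsilon>0$. There is an integer $j\ge1$ such that $\varepsilon^{j-1}W$ is a polynomial with rational coefficients in $\xi$ and in finitely many positive parts $\lambda_i(\xi)_+$, where the $\lambda_i$ are rational linear forms.

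Given $\varepsilon_*>0$, let $\varepsilon_w=\varepsilon_*/(w+1)$. Let $\xi^w$ be the point with $\omega=0$, $\varepsilon=\varepsilon_w$, $\theta=(0,1)$, and $\alpha=\tilde\alpha=\alpha^w$. Denote the unit vector in the $\omega$ direction by $e_\omega$.

LEMMA 4.1. *Let $\varepsilon_*$ be sufficiently small. Suppose that a Lipschitz path on $[0,t_1]$ satisfies $|\xi|\le1$, $\varepsilon>0$, $|\xi(0)-\xi^w|\le\varepsilon_w^3$, and, almost everywhere,*

$$|\dot\xi-W(\xi)-\beta e_\omega|\le\varepsilon^3(1+\beta), \tag{4.3}$$

*where $\beta(t)\ge0$ is integrable and vanishes when $\omega\le2\varepsilon$. Then*

$$\tfrac12\varepsilon_we^{-t}\le\varepsilon\le2\varepsilon_we^{-t},\qquad \varepsilon+|\eta|\le\tfrac1{10},\qquad\omega\ge-\varepsilon .$$

*If $w\notin\mathcal S$, then $\omega\le\varepsilon$ throughout. If $w\in\mathcal S$ and $t_1$ exceeds a bound depending on $w$, then $\omega$ reaches $\frac12$.*

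The proof is in Appendix A.

**4.2. Choice of the reduced function.** We store $\xi$ in the direction of $a$, by writing

$$a=\rho\,(1,\xi),\qquad\rho>0 .$$

In particular $\rho$ and $\rho\omega$ are coordinates of $a$. To smooth the positive parts, let $\chi_i$ be the positive root of

$$\chi_i(\chi_i-\lambda_i)=\rho^2 . \tag{4.4}$$

Then $|\chi_i-(\lambda_i)_+|\le\rho$, and the derivatives of $\chi_i$ with respect to $\lambda_i$ and $\rho$ are at most $1$ in modulus. Let $W_\rho$ be $W$ with each $(\lambda_i)_+$ replaced by $\chi_i$. Put $\mu=2j+4$, and define a graph $(b,c)=\Gamma(a)$ by

$$b=\tfrac32\rho\,(0,\varepsilon^\mu W_\rho(\xi)),\qquad c_i=\rho^2\chi_i . \tag{4.5}$$

The expression $\varepsilon^\mu W_\rho$ is $\varepsilon^{j+5}$ times a polynomial in $\xi$ and $\chi$. For $|\xi|\le2$, $\varepsilon\ge0$, and $0<\rho\le1$, differentiation therefore gives

$$\frac{|\Gamma(a)|}{\rho}+\|\Gamma'(a)\|=O(\varepsilon^{j+4}+\rho),\qquad \Gamma'(a)a-\Gamma(a)=O(\rho^2). \tag{4.6}$$

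Substitute $\chi_i=c_i/\rho^2$ in (4.4) and in the equation for $b$, and multiply by a large power of $\rho$. This yields equations $R(s)=0$ that hold on the graph. The components of $R$ are rational polynomials in $s$ without terms of degree less than three.

On the graph the square matrix $\partial R/\partial(b,c)$ is triangular, with bounded entries. Since $2\chi_i-\lambda_i\ge2\rho$, its diagonal entries are bounded below by powers of $\rho$. Hence there is an integer $\nu\ge1$ such that

$$\sigma_{\min}\big(\partial R/\partial(b,c)\big)\ge\rho^\nu \tag{4.7}$$

on the graph, for $|\xi|\le2$ and small $\rho$. Finally put

$$D=\max(\mu,3\nu+3),\qquad\varphi(s)=-h(s)^D+(3\rho\omega)^{2D}.$$

By Theorem 3.2 there is a rational tensor with

$$M_0=\tfrac12(3I+J),\qquad g=-\tfrac12|R|^2+\varphi+O(|s|^{2D+1}). \tag{4.8}$$

The first term of $g$ keeps the iterates near the graph. The term $-h^D$ draws them toward the origin, as in Example 3.3. The last term of $\varphi$ makes $g$ positive once the machine has halted.

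**4.3. The iterates follow the differential equation.** Fix *any* rational tensor as in section 3.2 that satisfies (4.8). Constants may depend on this tensor, but not on $w$, $\varepsilon$, or $\rho$. We choose the rational number $\varepsilon_*$ last, and sufficiently small. An iterate is called a *checkpoint* if it satisfies (3.2) and

$$|(b,c)-\Gamma(a)|\le\rho^{D+\nu+1}, \tag{4.9}$$

$$|\xi|\le1,\qquad0<\varepsilon\le2\varepsilon_*,\qquad0<\rho\le\varepsilon^{2\mu}. \tag{4.10}$$

LEMMA 4.2. *Every checkpoint is followed by a later iterate that satisfies (3.2) and (4.9), with coordinates*

$$\begin{aligned}
\rho^{\rm new}&=\rho\,\big(1-\tau(1+O(\varepsilon))\big),\\
\xi^{\rm new}&=\xi+\tau\big(\varepsilon^\mu W(\xi)+\hat\beta e_\omega+O(\varepsilon^{\mu+4}+\varepsilon^4|\hat\beta|)\big).
\end{aligned} \tag{4.11}$$

*Here $\tau\asymp\rho^{\nu+1}$, and $\hat\beta$ has the sign of $\omega$ and satisfies $\hat\beta=O(|\omega|^{2D-1})$. The iterates in between satisfy $|u|=O(\rho)$.*

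The proof is in Appendix B.

PROPOSITION 4.3. *From $w\in\mathbb N$ one can compute a description of a nonempty open semialgebraic set $U_w$ with the following property. For every starting point in $U_w$, the iterates $u_k$ tend to $0$ if $w\notin\mathcal S$, and $\sigma_k>1$ for some $k$ if $w\in\mathcal S$.*

*Proof.* Define $U_w$ by strict inequality in (3.2) and (4.9), together with

$$|\xi-\xi^w|<\varepsilon_w^3,\qquad 0<\rho<(\varepsilon_w/2)^{2\mu}.$$

This set is open. It is nonempty because $\nabla g\neq0$ on a dense set. The finitely many constants in its definition do not depend on $w$ and may be taken rational, so its description is computable. Every point of $U_w$ is a checkpoint.

Apply Lemma 4.2 repeatedly, as long as $\omega<\frac12$. Assign the duration $\Delta t=\tau\varepsilon^\mu$ to each application, and interpolate $\xi$ linearly. We show by induction that Lemma 4.1 applies to this path, and that each new iterate is a checkpoint.

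Consider a segment that starts at a checkpoint where the bounds of Lemma 4.1 hold and $\omega<\frac12$. Along it $\xi$ changes by $O(\rho^2)$. Hence $|\xi|\le1$, the relative change of $\varepsilon$ is $O(\varepsilon)$, and $W$ changes by $O(\rho^2\varepsilon^{-j})=O(\varepsilon^4)$.

If $\omega>3\varepsilon$ at the checkpoint, set $\beta=\hat\beta/\varepsilon^\mu$ on the segment; there $\omega>2\varepsilon$ throughout. Otherwise set $\beta=0$, and note that $\hat\beta/\varepsilon^\mu=O(\varepsilon^{2D-1-\mu})=O(\varepsilon^4)$. In both cases the left side of (4.3) is $O(\varepsilon^4(1+\beta))$. So (4.3) holds for small $\varepsilon_*$, and Lemma 4.1 applies to the extended path.

Since $\varepsilon^{-\mu}\ge4\mu$, we have $\rho^{\rm new}\le\rho e^{-\tau/2}\le\rho e^{-2\mu\Delta t}$. Therefore

$$\rho\le(\tfrac12\varepsilon_we^{-t})^{2\mu}\le\varepsilon^{2\mu}$$

at the new iterate. It is thus a checkpoint, and the induction is complete.

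Suppose that the process never stops. Then $\rho\to0$ and $\sum\tau=\infty$, by (4.11) and $\tau\asymp\rho^{\nu+1}$. Also $t\to\infty$: otherwise $\varepsilon$ would be bounded below, and $\sum\tau=\sum\Delta t/\varepsilon^\mu$ would be finite.

If $w\notin\mathcal S$, Lemma 4.1 shows that the process never stops, so $u_k\to0$. If $w\in\mathcal S$, it must stop at a checkpoint with $\omega\ge\frac12$. There $h\le(2+O(\varepsilon))\rho^2$ and $(3\rho\omega)^2\ge\frac94\rho^2$, so $\varphi$ is at least a positive constant times $\rho^{2D}$. By (4.9), both $|R|^2$ and $|\nabla g|^2$ are $O(\rho^{2D+1})$. Lemma 3.1 and (4.8) give $\Psi>0$, that is, $\sigma_k>1$. $\square$

**5. Undecidability.** It remains to control where the iteration goes after it has passed the value $1$.

**5.1. The rank-$(1,1,1)$ case.** We add a block to the tensor that is stable near the singular point and destabilizes every old stationary point of higher value.

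THEOREM 5.1. *Let $\mathcal S\subset\mathbb N$ be recursively enumerable. For every sufficiently large integer $\Lambda$ there are a rational third order tensor $\mathcal A$ with $\|\mathcal A\|_\sigma=\Lambda$ and a computable sequence of nonempty open semialgebraic sets $V_w$ such that, for the exact iteration (2.1) started in $V_w$, the following holds.*

(a) *If $w\in\mathcal S$, the iteration converges to a global maximum, and $\sigma_k\to\Lambda$.*

(b) *If $w\notin\mathcal S$, it converges to $(e_0,e_0,e_0)$, and $\sigma_k\to1$. This point has a singular, negative semidefinite Hessian and is not a local maximum.*

*Proof.* Let $\mathcal A_0$ be the tensor from Theorem 3.2 that satisfies (4.8). Write $x=(x_0,x_\perp)$ and $A_0(x)=\mathcal A_0\cdot(x,I,I)$. For unit $x$ near $\pm e_0$, the largest singular value $\bar\sigma(x)$ of $A_0(x)$ is analytic, and all the others are less than $1$.

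Following an argument of Milnor [13, section 3], we claim that no unit $x$ close to $\pm e_0$ satisfies

$$\bar\sigma(x)>1,\qquad\operatorname{grad}\bar\sigma=-\lambda\operatorname{grad}|x_\perp|^2\quad\text{for some }\lambda\ge0, \tag{5.1}$$

where the gradients are taken on the sphere. Otherwise the curve selection lemma would give an analytic arc of such points issuing from $\pm e_0$. Along it $|x_\perp|^2$ initially increases, so $\bar\sigma$ does not increase from its initial value $1$. This is a contradiction. Fix $\delta\in(0,1)$ so that all these statements hold for $|x_\perp|<\delta$, and let $\Lambda>\|\mathcal A_0\|_\sigma/\delta$.

Choose symmetric integer matrices $C_0,C_1,\dots$, one for each coordinate of $x$, with $C_i^2=I$ and $C_iC_k=-C_kC_i$ for $i\neq k$. They are obtained in the usual way as Kronecker products of the real Pauli matrices. Put

$$B(x)=\tfrac12x_0C_0+\Lambda\sum_{i\ge1}x_iC_i,\qquad\gamma(x)=\big(\tfrac14x_0^2+\Lambda^2|x_\perp|^2\big)^{1/2},$$

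so that $B(x)^2=\gamma(x)^2I$. Extend $y$ and $z$ by new blocks $y_*$ and $z_*$, and define $\mathcal A$ by

$$\mathcal A\cdot(x,I,I)=\operatorname{diag}(A_0(x),B(x)).$$

Then $\|\mathcal A\|_\sigma=\Lambda$. The Hessian at $(e_0,e_0,e_0)$ acquires a separate negative definite block, and the new term is bilinear in $y_*,z_*$. So $M_0$ and $g$ are unchanged, and Proposition 4.3 applies to $\mathcal A$. Let $V_w=U_w\cap\{z_*\ne0\}$.

The convergence in (b) follows at once. At the points of the graph with $\xi=(\frac12,0,0)$ and small $\rho$ we have $g>0$, so the limit is not a local maximum.

Let $w\in\mathcal S$. By Propositions 2.1 and 4.3, the iteration converges to a stationary point $(x,y,z)$ with value $\sigma>1$. There

$$\sigma y_*=B(x)z_*,\qquad \sigma z_*=B(x)y_*,$$

and so $|y_*|^2=|z_*|^2=:t$. If $t>0$, then $\sigma=\gamma(x)$. In that case the anticommutation relations show that the gradient of $y_*^TB(x)z_*$ with respect to $x$ is $t\nabla\gamma(x)$.

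Suppose that $t<1$. Then $\sigma$ is a singular value of $A_0(x)$. If $|x_\perp|<\delta$, then $\sigma=\bar\sigma(x)$, and stationarity in $x$ reads

$$(1-t)\operatorname{grad}\bar\sigma+t\operatorname{grad}\gamma=0.$$

On the sphere $\gamma$ is an increasing function of $|x_\perp|^2$, so this gives (5.1), which is impossible. Hence

$$\gamma(x)\ge\Lambda\delta>\|\mathcal A_0\|_\sigma\ge\sigma,$$

and therefore $t=0$. But each sweep multiplies $|z_*|$ by a positive factor, and these factors tend to $\gamma(x)^2/\sigma^2>1$. Since $z_*\ne0$ initially, $z_*$ cannot tend to zero. This is a contradiction.

Thus $t=1$, and $x$ is stationary for $\gamma$ on the sphere. So $\sigma\in\{\frac12,\Lambda\}$, and since $\sigma>1$ we have $\sigma=\Lambda$. $\square$

COROLLARY 5.2. *For every sufficiently large integer $\Lambda$ there is one rational tensor for which the exact iteration (2.1) has the following properties.*

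(i) *Deciding whether a rational starting point leads to a best rank-$(1,1,1)$ approximation is many-one equivalent to the halting problem. It is also undecidable whether the limit is a local maximum.*

(ii) *No algorithm computes $\lim\sigma_k$ within a factor less than $\sqrt\Lambda$ for all rational starting points at which the iteration is defined.*

(iii) *For every computable function $F:\mathbb N\to\mathbb N$ there is a rational starting point, of some bit length $L$, with $\sigma_k\le1$ for all $k\le F(L)$ and $\sigma_k\to\Lambda$.*

*Proof.* Take the halting set as $\mathcal S$. A rational point of $V_w$ can be computed from $w$ by search. This proves (ii) and the hardness statements in (i).

By the preceding proof, $\Lambda$ is the only stationary value above $\|\mathcal A_0\|_\sigma$. So the iteration converges to a best approximation if and only if some $\sigma_k$ exceeds a fixed rational number between these two values. This condition is recursively enumerable, which completes (i).

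If (iii) failed, we could decide whether $w\in\mathcal S$ by performing $F(L)$ sweeps and comparing $\sigma_k$ with $1$. $\square$

**5.2. General rank and the HOSVD start.** We now let the tensor be the only input.

THEOREM 5.3. *Let $\mathcal S$ and $\Lambda$ be as in Theorem 5.1, and let $(p,q,r)$ be the multilinear rank of some nonzero tensor. There is a computable sequence of rational tensors $\mathcal A_w$, all of one size, for which the truncated HOSVD and all subsequent HOOI steps are uniquely determined as subspaces, and the iteration converges. The sequence can be chosen to have property* (a). *If $(p-1,q-1,r-1)$ is also a multilinear rank, possibly $(0,0,0)$, it can instead be chosen to have property* (b).

(a) *For a constant $\Phi_0>0$, the limit of $\Phi$ is $\Lambda^2\Phi_0$ if $w\in\mathcal S$, and $\Phi_0$ otherwise.*

(b) *The limit gives a best rank-$(p,q,r)$ approximation if and only if $w\in\mathcal S$.*

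*In particular,* (b) *can be achieved whenever $p=q=r$.*

*Proof.* We first place the HOSVD start in $V_w$. Let $\mathcal A$ be the tensor of Theorem 5.1, and compute a rational point $(\hat x,\hat y,\hat z)\in V_w$. Fix a large integer $K$. Choose a square rational matrix $H$ such that

$$A^{(1)}A^{(1)T}+HH^T\quad\text{is close to}\quad(\|\mathcal A\|^2+1)(I+K\hat x\hat x^T).$$

Introduce new coordinates $y'_{ik},z'_{ik}$, and add to the trilinear form the term

$$\frac1t\sum_i\sum_{k=1}^{t^2}(H^Tx)_i\,y'_{ik}z'_{ik}. \tag{5.2}$$

Here $t$ is an integer, independent of $w$, with $\|H\|_2/t\le\frac13$. Treat the other two modes in the same way, using disjoint sets of new coordinates. Call the resulting tensor $\mathcal A'_w$.

Its Gram matrices are block diagonal with respect to the old and new coordinates. The old block in mode 1 is $A^{(1)}A^{(1)T}+HH^T$, and the new block has norm at most $\frac19$. The other modes are analogous. For sufficiently good rational approximations, the dominant eigenvectors therefore form a point of $V_w$, up to signs. Moreover, in each mode the largest eigenvalue exceeds $K$ times the next. These conditions are decidable, so suitable matrices can be found by search.

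Each added term contains two new coordinates, so the new coordinates stay zero and the iteration for $\mathcal A'_w$ reproduces that for $\mathcal A$. If the squared norms of the new parts of three unit vectors sum to $d$, the arithmetic-geometric mean inequality bounds the trilinear form by

$$\Lambda(1-d/3)^{3/2}+d/3\le\Lambda .$$

Thus $\|\mathcal A'_w\|_\sigma=\Lambda$. This proves the theorem in rank $(1,1,1)$.

For (a), take a rational $p\times q\times r$ tensor $\mathcal C$ of full multilinear rank, and let $\mathcal A_w$ be the Kronecker product $\mathcal A'_w\otimes\mathcal C$. Choose $K$ larger than the condition numbers of the Gram matrices of $\mathcal C$. Then the truncated HOSVD is $(x\otimes I_p,\ y\otimes I_q,\ z\otimes I_r)$, where $(x,y,z)$ is the start found above. The matrix in the first HOOI step is $(\mathcal A'_w\cdot(I,y,z))\otimes C^{(1)}$, which has rank exactly $p$, and similarly in the other steps. Hence HOOI performs (2.1) on $(x,y,z)$, and $\Phi=\frac12\sigma_k^2\|\mathcal C\|^2$.

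For (b), take a rational $(p-1)\times(q-1)\times(r-1)$ tensor $\mathcal C$ of full multilinear rank, and let $\mathcal A_w=L\mathcal C\oplus\mathcal A'_w$ for a large integer $L$. The truncated HOSVD consists of the coordinates of $\mathcal C$ together with $x$, $y$, and $z$. The matrices in the HOOI steps again have ranks exactly $p,q,r$. So HOOI performs (2.1), and

$$2\Phi=L^2\|\mathcal C\|^2+\sigma_k^2.$$

It remains to show that $2\Phi\le L^2\|\mathcal C\|^2+\Lambda^2$ everywhere.

Let $\Pi_1,\Pi_2,\Pi_3$ be orthogonal projectors of ranks $p,q,r$, and let $\Pi$ be their tensor product. Let $d$ be the largest Frobenius norm of the restrictions of the $I-\Pi_i$ to the coordinates of $\mathcal C$. Since $\mathcal C$ has full multilinear rank, there is $c_0>0$ with

$$\|\Pi\mathcal C\|^2\le\|\mathcal C\|^2-c_0d^2.$$

The off-diagonal blocks of the $\Pi_i$ have norm at most $d$, so $\langle\Pi\mathcal C,\mathcal A'_w\rangle=O(d^3)$. The compression of $\Pi_i$ to the coordinates of $\mathcal A'_w$ is positive semidefinite, with trace at most $1+d^2$. Diagonalizing the three compressions gives $\|\Pi\mathcal A'_w\|^2\le\Lambda^2(1+d^2)^3$. As $d$ is bounded,

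$$\|\Pi\mathcal A_w\|^2\le L^2\|\mathcal C\|^2+\Lambda^2-\big(c_0L^2-O(L)\big)d^2,$$

uniformly in $w$. This gives the required bound for large $L$. $\square$

**6. Conclusion and future work.** When the Hessian is negative definite, the gaps of [6] describe the local sensitivity of the approximation problem. When it is singular, the reduced function can have an arbitrary Taylor polynomial of order at least five, and the alternating iteration can simulate any program. The best approximation of a rational tensor is computable, but the approximation to which the standard algorithm converges is not. In particular, no stopping rule can both terminate and guarantee closeness to the limit on all inputs for which the iteration converges.

We have not tried to minimize the dimensions, and the smallest size at which undecidability occurs is open. The proof depends on the skew part of $M_0$, so it does not apply to gradient flow or to the Newton–Grassmann method. It would be interesting to know whether the limits of those methods are computable.

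**Appendix A. Proof of Lemma 4.1.** The constants below depend only on the machine. We first work up to the first time at which the stated bounds on $\varepsilon$ might fail.

Since $|\omega|\le1$, integration of the $\omega$ component of (4.3) shows that $\int\beta\,dt=O(1)$ over every interval of length at most $2\pi$. Put $\delta_i=\varepsilon_we^{-2\pi i}$. Over the period $[2\pi i,2\pi(i+1)]$ we then have

$$\int\varepsilon(1+\beta)\,dt=O(\delta_i). \tag{A.1}$$

The derivative of $\log\varepsilon+t$ is at most $\varepsilon^2(1+\beta)$ in modulus, so its total variation is $O(\varepsilon_w^2)$. Thus the bounds on $\varepsilon$ never fail.

Because $|\zeta|\le1/\varepsilon$, the variables $\zeta=\eta/\varepsilon$ satisfy (4.2) with an error of at most $2\varepsilon(1+\beta)$. Their initial error is $O(\varepsilon_w)$. By (A.1),

$$\theta(t)=(\sin t,\cos t)+O(\varepsilon_w)\quad\text{for all }t.$$

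Assume inductively that $\alpha(2\pi i)$ is within $\frac18$ of the $i$th configuration, in the maximum norm. In the first half of the period, the rate in the equation for $\alpha$ is zero. So $\alpha$ and $P(\alpha)$ move by only $O(\delta_i)$. The equation for $\tilde\alpha$ is linear, with a nonnegative rate whose integral is at least $c_0/\delta_i$ for some $c_0>0$. Variation of constants gives

$$\tilde\alpha(2\pi i+\pi)=P(\alpha(2\pi i))+O(\delta_i^{-1}e^{-c_0/\delta_i})+O(\delta_i).$$

In the second half of the period the two registers exchange roles. Hence

$$\alpha(2\pi(i+1))=P(\alpha(2\pi i))+O(\delta_i).$$

During the period, each register stays within $O(\delta_i)$ of the segment from its old value to $P(\alpha(2\pi i))$.

By (4.1), $P$ does not amplify errors. So $\alpha(2\pi i)$ differs from the $i$th configuration by $O(\sum_k\delta_k)=O(\varepsilon_w)$, which closes the induction. A counter changes by at most one in each step, and so

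$$|\eta|=O(\varepsilon\,(w+1+t))=O(\varepsilon_*).$$

This gives $\varepsilon+|\eta|\le\frac1{10}$.

Where $\omega\le-\varepsilon$ we have $\beta=0$, and the derivative of $\omega+\varepsilon$ is at least $\varepsilon-2\varepsilon^3>0$. Hence $\omega\ge-\varepsilon$ throughout.

If $w\notin\mathcal S$, all visited states are at least $1$. Thus $\alpha_0\ge\frac34$ and $\psi(\alpha_0)=0$ at all times. In the band $\varepsilon\le\omega\le2\varepsilon$ the derivative of $\omega-\varepsilon$ is at most $-\varepsilon+2\varepsilon^3<0$, and so $\omega\le\varepsilon$.

If $w\in\mathcal S$, then $\psi(\alpha_0)=1$ from a time determined by the length of the computation. After that time $\dot\omega\ge1+\beta-\varepsilon^3(1+\beta)\ge\frac12$ as long as $\omega\le\frac12$. $\square$

**Appendix B. Proof of Lemma 4.2.** Number the iterates so that the checkpoint is $s_0=(a,b,c)$. The symbols $\rho,\xi,\varepsilon$ refer to this point. Put

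$$s^*=(a,\Gamma(a)),\qquad Z=\begin{bmatrix}I\\ \Gamma'(a)\end{bmatrix},\qquad\gamma=\rho^{2D-1},\qquad\ell=\rho^{\nu+2},\qquad k_0=\lceil\ell/\gamma\rceil .$$

Then $R(s^*)=0$ and $R'(s^*)Z=0$. Let $\tilde\varphi=g+\frac12|R|^2$, and let $\mathcal B$ be the ball of radius $\rho^{\nu+1}$ about $s^*$. On $\mathcal B$,

$$R'(s)=R'(s^*)+O(\rho^{\nu+1}),\qquad\nabla\tilde\varphi(s)=\nabla\varphi(s^*)+O(\rho\gamma)=O(\gamma).$$

We have $\nabla g=-R'^TR+\nabla\tilde\varphi$. Together with (4.7), this gives on $\mathcal B$

$$|R(s)|=O\big(\rho^{-\nu}(\gamma+|\nabla g(s)|)\big), \tag{B.1}$$

$$Z^T\nabla g(s)=Z^T\nabla\varphi(s^*)+O\big(\rho(\gamma+|\nabla g(s)|)\big). \tag{B.2}$$

*The next $2k_0$ iterates stay in $\mathcal B$.* Suppose that $s_0,\dots,s_k\in\mathcal B$ with $k\le2k_0$, and let $\Sigma_k=\sum_{i<k}|\Delta s_i|^2$. By (4.9), $|R(s_0)|^2=O(\gamma\ell)$. By (3.7) and the Cauchy–Schwarz inequality,

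$$\Sigma_k\le g(s_k)-g(s_0)\le\tfrac12|R(s_0)|^2+O(\gamma|s_k-s_0|)\le O(\gamma\ell)+O\big(\gamma\sqrt{k\Sigma_k}\big).$$

Therefore

$$\Sigma_k=O(\gamma\ell),\qquad\sum_{i<k}|\Delta s_i|=O(\ell), \tag{B.3}$$

with constants independent of $k$. In particular $|s_k-s^*|=O(\ell)$, and the next step has length $O(|R(s_k)|+\gamma)=O(\ell)$. Since $\ell$ is $\rho$ times the radius of $\mathcal B$, we get $s_{k+1}\in\mathcal B$. By induction (B.3) holds for all $k\le2k_0$. By Lemma 3.1, all these iterates satisfy (3.2) and $|u|=O(\rho)$.

*Return to the graph.* By (B.3) there is $k\in[k_0,2k_0)$ with $|\Delta s_k|=O(\gamma)$. Then (3.7) and (B.1) give $|R(s_k)|=O(\rho^{-\nu}\gamma)$.

Write $s_k=(a_k,b_k,c_k)$. The point $(a_k,\Gamma(a_k))$ also lies in $\mathcal B$, and $R$ vanishes there. Integrating $R'$ along the segment between these two points and using (4.7), we obtain

$$|(b_k,c_k)-\Gamma(a_k)|=O(\rho^{-2\nu}\gamma)=O(\rho^{D+\nu+2}),$$

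because $D\ge3\nu+3$. As $\rho$ has changed by only $O(\ell)$, the iterate $s_k$ satisfies (4.9).

*The displacement.* Both $R(s_0)$ and $R(s_k)$ are $O(\rho^{D+\nu+1})$. Hence $R'(s^*)(s_k-s_0)=O(\rho^{\nu+1}\ell)$, and (4.7) gives

$$s_k-s_0=Z(a_k-a)+O(\rho\ell).$$

Multiply (3.3) by $Z^T$ and sum over the $k$ steps. By (B.2) and (B.3),

$$Z^TM_0Z\,(a_k-a)=k\,Z^T\nabla\varphi(s^*)+O(\rho\ell). \tag{B.4}$$

Write $h=h(s^*)\asymp\rho^2$, and set

$$\hat\beta=9\omega\,(9\rho^2\omega^2/h)^{D-1},\qquad F=\rho\,(0,\ \varepsilon^\mu W_\rho(\xi)+\hat\beta e_\omega).$$

By (3.6) and (4.5),

$$\nabla\varphi(s^*)=\tfrac43Dh^{D-1}\big(-M_0s^*+\tfrac32(F,0,0)\big).$$

By (4.6) and (4.10), we have $s^*=Za+O(\rho^2)$ and $Z^TM_0Z=\frac32I+O(\varepsilon^{j+4})$. Put $\tau=\frac43Dkh^{D-1}\asymp\rho^{\nu+1}$. Then (B.4) becomes

$$a_k-a=\tau\big(-a+F+O(\varepsilon^{j+4}|F|+\rho^2)\big). \tag{B.5}$$

Here $|F|/\rho=O(\varepsilon^{j+4}+|\hat\beta|)$. Since $2j+8=\mu+4$ and $\rho\le\varepsilon^{2\mu}$, the error term inside the parentheses in (B.5) is

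$$\rho\,O(\varepsilon^{\mu+4}+\varepsilon^4|\hat\beta|).$$

The first coordinate of (B.5) gives the first line of (4.11). Dividing the other coordinates of $a_k$ by the first, and using $\tau=O(\rho)$ and $\varepsilon^\mu(W_\rho-W)=O(\rho)$, gives the second line. $\square$
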